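\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\nrm}[1]{\left\Vert#1\right\Vert}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\pred}[1]{\mathbf{1}_{\{#1\}}}

\title{A Universal Kernel from Finite Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Kontorovich's theorem that countable concept
classes over countable sets are finitely linearly separable. The features
are the cells of a sequence of finite partitions. Each point lies in
finitely many cells, and each concept is a finite disjoint union of cells.
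\end{abstract}

\section{Background}
A kernel method maps its inputs into an inner product space and looks for
a separating hyperplane there \cite{ss}. The first thing to ask of such a
map is which concepts it turns into half-spaces. The regular languages are
a natural test case, since the direct way of learning them, by finding a
smallest automaton that fits the sample, is NP-hard \cite{angluin,gold}.

Kontorovich, Cortes and Mohri \cite{kcm} found an embedding that separates
the piecewise-testable languages, and went on to study rational kernels
\cite{ckm}. Kontorovich \cite[Theorem 3.1]{kon} then showed that a suitable
embedding exists for any countable class over a countable set. His proof,
the simplest earlier one that we know, deletes the small instances from
each concept and restores them through a second embedding. Kontorovich and
Nadler \cite{kn} developed the resulting kernel, which counts concepts of
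bounded complexity, into a general learning framework.

For a \emph{finite} class there is an obvious method: cut the space into the
cells of the Venn diagram and use one feature per cell. This is
disjunctive normal form. Hayashi and Kamigaito
\cite[Lemma 3.1 and Theorem 4.1]{hk} apply it to subregular languages, and
point out that the cells of finitely many predicates cannot express all the
regular languages.

In this paper we show that the obvious method already proves the general
theorem. One uses the cells of a whole sequence of Venn diagrams, and puts
the singletons among the sets being drawn, so that the cell of each point
eventually stops changing. The ingredients are familiar. Partitions
generated by a sequence of sets are standard in measure theory and Boolean
algebra, embeddings by membership in a cover appear in \cite{kcm}, and
singletons serve as features in \cite{kon}. Our contribution is the
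observation that, combined in this way, they make the deletion and the
restoration unnecessary.

\section{Finite linear separability}
We use the definition of \cite{kon}. Let $\X$ be a countable set, nonempty
to avoid a vacuous case, and let $\C$ be a countable family of subsets of
$\X$, called \emph{concepts}. Write $\nrm{v}_0$ for the number of nonzero
coordinates of a vector $v$. The class $\C$ is \emph{finitely linearly
separable} if there is one map $\phi:\X\to\set{0,1}^\N$ such that
\begin{enumerate}
\item[(i)] $\nrm{\phi(x)}_0<\infty$ for each $x\in\X$;
\item[(ii)] each $c\in\C$ equals $\set{x\in\X:\iprod{w}{\phi(x)}>0}$ for
some $w\in\R^\N$ with $\nrm{w}_0<\infty$.
\end{enumerate}
Any countable set may replace $\N$ as the set of coordinates: inject it
into $\N$ and fill the unused positions with zeros.

\section{Cells separate every concept class}
We now prove the theorem of \cite{kon}. As in the original construction,
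the weights are Boolean and the inner product is exactly the indicator of
the concept.

\begin{thm}
\label{thm:main}
If $\X$ and $\C$ are countable, then $\C$ is finitely linearly separable.
\end{thm}

\begin{proof}
List the concepts and the singletons of $\X$ in one sequence
$S_1,S_2,\ldots$, with repetitions allowed. At stage $n$, partition $\X$
into at most $2^n$ \emph{cells}, putting two points together when they
belong to the same sets among $S_1,\ldots,S_n$. Let $\F$ be the countable
set of those subsets of $\X$ that are cells at some stage, and define
\[
[\phi(x)]_A=\pred{x\in A},\qquad A\in\F.
\]

(i) Let $\set{x}=S_m$. From stage $m$ on, the cell of $x$ is always the
same set $\set{x}$. Hence $\nrm{\phi(x)}_0\le m$.

(ii) Let $c=S_n$. Then $c$ is a disjoint union of finitely many cells of
stage $n$. Let $w$ be $1$ on these cells and $0$ on the rest of $\F$. Then
$\iprod{w}{\phi(x)}=\pred{x\in c}$ for all $x\in\X$.
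\end{proof}

It matters that the coordinates are \emph{sets}: a cell that survives
through many stages receives only one coordinate. Concatenating the
embeddings of all the stages would give every point infinite support.

To see what has been saved, recall the proof in \cite{kon}. It chooses size
functions $\abs{\cdot}$ on $\X$ and $\nrm{\cdot}$ on $\C$, and splits the
target as
\[
c=\set{x\in c:\abs{x}<\nrm{c}}\;\cup\;\set{x\in c:\abs{x}\ge\nrm{c}}.
\]
Each part gets its own embedding and its own weight vector. A cutoff in the
features of the second part is matched by the complementary cutoff in the
weights of the first. The two inner products are then evaluated and joined
by a direct sum.

The proof above has one embedding and one weight vector per concept, with
no cutoff and no division into cases. The positions $m$ and $n$ are never
compared. Indeed, (i) and (ii) are the same fact, applied once to a
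singleton and once to a concept: a set that has been listed is a union of
cells from then on. The embedding is also a different one. Any two of its
features are nested or disjoint, whereas the truncated concepts of
\cite{kon} may cross.

\section{A kernel for the regular languages}
Let $\X=\Sigma^*$ for a finite alphabet $\Sigma$. Singletons are regular,
so any enumeration of the regular languages can serve, with nothing added,
as $S_1,S_2,\ldots$. The resulting embedding $\phi$ has the kernel
\[
K(x,y)=\iprod{\phi(x)}{\phi(y)}=\#\set{A\in\F: x,y\in A}.
\]

\begin{cor}
A language $L\subseteq\Sigma^*$ is regular if and only if
$L=\set{x:\iprod{w}{\phi(x)}>0}$ for some $w$ of finite support.
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:main} supplies $w$ for each regular $L$. For
the converse we argue as for the regular covers of \cite{kcm}. Every cell
is a finite Boolean combination of regular languages, and $L$ is a Boolean
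combination of the finitely many cells on which $w$ is nonzero. Hence $L$
is regular.
\end{proof}

This kernel differs from the automaton-counting kernel of \cite{kon}. The
sampling algorithm given there is a separate result about that particular
kernel, and we make no claim about the cost of evaluating ours.

\section{Conclusion}
Finite linear separability of a countable class follows from the Venn
diagram construction, once the singletons are listed with the concepts. The
simpler argument does not give sparser separators. It may use up to
$2^{n-1}$ nonzero weights for $S_n$, while the construction of \cite{kon},
with positions in enumerations as sizes, uses at most $n$ for the $n$th
concept. It would be interesting to know which orderings of a given class
keep the number of cells small, and what margins they yield.

\end{document}
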